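# Simultaneous Stabilization Using Periodically Reset Time-Invariant Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encrypted controllers can avoid overflow by resetting their state periodically. This paper shows that the reset also enlarges what a linear time-invariant controller can stabilize. Every finite family of stabilizable and detectable discrete-time plants, with common input and output dimensions and total order $\nu$, is stabilized by one such controller, for any reset period $T\ge4\nu-3$. For minimal single-input single-output plants with distinct first Markov parameters, the period $2\nu-1$ suffices if there are at most two plants or all orders are equal. For one or two plants of any prescribed orders, this period is optimal on a nonempty open set. Resets also give every minimal single-input single-output plant a gain margin that is bounded below in terms of its order and spectral radius alone.

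## I. Introduction

Homomorphic encryption [2] lets a cloud evaluate a feedback law without seeing the signals. Dynamic laws are difficult to run in this way, because each multiplication by a fractional coefficient lengthens the encrypted state. Murguia, Farokhi, and Shames [1] address this by setting the state of a linear time-invariant (LTI) controller to zero every $T$ steps. They derive sufficient matrix inequalities for stability and search for the smallest $T$ that these certify. Later work avoids resets through re-encryption [3], finite impulse responses [4], or integer coefficients [5]; see [6] for a comparison.

This literature treats the reset as a disturbance to be tolerated. In particular, the conditions in [1] require the loop to be stable without it. Here we ask the opposite question: *what can be stabilized because of the reset, and how long must its period be?*

Consider the two plants $x[k+1]=2x[k]\pm u[k]$, $y[k]=x[k]$. No LTI controller stabilizes both. Indeed, the two monic closed-loop polynomials take opposite values at $z=2$, where a monic Schur polynomial is positive. Now apply
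$$u[k]=-2y[k]+8y[k-1],$$
and erase the stored sample every three steps. From $x[0]=1$, the two trajectories are $1,0,8,0$ and $1,4,8,0$. Both plants are at rest after one period.

We show that this is a general phenomenon:

1. One resetting controller stabilizes any finite family of stabilizable and detectable plants with common input and output dimensions. Every period $T\ge4\nu-3$ works, where $\nu$ is the total order (Theorem 1).
2. For minimal single-input single-output (SISO) plants with distinct first Markov parameters, $T=2\nu-1$ works if there are at most two plants or all orders are equal (Theorem 2). For one or two plants, every shorter period fails on a nonempty open set (Theorem 3).
3. For a minimal SISO plant, a resetting controller tolerates a range of gains that does not depend on the zeros, even if the sign of the gain is unknown (Theorem 4).

Without resets, simultaneous stabilizability of three plants is rationally undecidable [7], and controller memory removes only some of the obstructions [8]. The closest earlier result is due to Khargonekar, Poolla, and Tannenbaum [9], who showed that periodic controllers stabilize any finite family. Their gains vary with time, so the controller can run a deadbeat law for each plant in turn. Time-varying gains also underlie the gain margin results in [9], [10] and the periodic memory controllers in [11], [12]. Nonlinear dynamic state feedback handles compact families [13]. In our setting, all four controller matrices are constant and the controller has no access to the clock except through erasure. Unlike in much of reset control [14], the erasure does not depend on the signals. To our knowledge, neither the sufficiency of this class nor its sharp periods have been established before.

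Section II describes the closed loop over one period. Section III states the results, Section IV revisits the reactor of [1], and Section V lists what remains open. The appendices contain the proofs.

## II. Preliminary Material

A plant $\mathcal P=(A,B,C)$ of order $n$ is the real system
$$x[k+1]=Ax[k]+Bu[k],\qquad y[k]=Cx[k].$$
As in [1], a *resetting controller* $\mathcal C$ of period $T$ has constant real matrices, starts at $x_c[0]=0$, and obeys
$$
x_c[k+1]=\begin{cases}A_cx_c[k]+B_cy[k],&(k+1)\bmod T\ne0,\\0,&(k+1)\bmod T=0,\end{cases}
\qquad u[k]=C_cx_c[k]+D_cy[k].
$$
Its order is unrestricted. Throughout, $A^T$ is a power and $A^\top$ is a transpose.

The controller acts only through $K_0=D_c$ and $K_j=C_cA_c^{j-1}B_c$, $1\le j<T$. Conversely, any $K_0,\dots,K_{T-1}$ are realized by a shift register that stores past measurements. We therefore identify $\mathcal C$ with $K(w)=\sum_{j<T}K_jw^j$.

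**Definition 1.** The *monodromy* $M=M(\mathcal P,\mathcal C)$ is the matrix with $x[T]=Mx[0]$. The controller *stabilizes* the plant if $M$ is Schur, and is *deadbeat* if $M=0$.

Since $x_c$ vanishes at multiples of $T$, the closed loop is asymptotically stable exactly when $M$ is Schur.

Write $[w^k]$ for a coefficient of a power series and $[z^{-1}]$ for the coefficient of $z^{-1}$ in an expansion at infinity. Let $a(z)=\det(zI-A)$ and $G(w)=wC(I-wA)^{-1}B$. For a matrix polynomial $R$, define
$$\Lambda(R)=[z^{-1}]\;(zI-A)^{-1}B\,R(z)\,C(zI-A)^{-1}.\tag{1}$$
For a SISO plant with diagonal $A$, this is a diagonally scaled Loewner matrix [15]. The next lemma is a finite-horizon form of the classical $Q$-parametrization [16].

**Lemma 1.** *Let $Q=(I-KG)^{-1}K=\sum_jQ_jw^j$ and $R(z)=\sum_{j<T}Q_jz^{T-j}$. Then*
$$M=A^T+\Lambda(R).\tag{2}$$
*Every real matrix polynomial $R$ with $\deg R\le T$ and $R(0)=0$ arises from some controller.*

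*Proof:* See Appendix A. ∎

For a SISO plant, put $m=2n-1$. Let $r(R)=(r_1,\dots,r_m)$ be the coefficients of $z,\dots,z^m$ in the remainder of $R$ modulo $a^2$.

**Lemma 2.** *Let the plant be minimal.*

1. *$\Lambda$ annihilates constants and multiples of $a^2$.*
2. *For each $T$, there is a real $R^\circ$ with $\deg R^\circ\le2n-1$, $R^\circ(0)=0$, and $\Lambda(R^\circ)=A^T$. Hence every $T\ge2n-1$ admits a deadbeat controller.*
3. *If the plant is SISO, then $\Lambda(R)$ is an injective linear function of $r(R)$.*

*Proof:* See Appendix B. ∎

## III. Stabilization by Resetting Controllers

Consider plants $\mathcal P_1,\dots,\mathcal P_N$ with common input and output dimensions, orders $n_i$, and total order $\nu=\sum_in_i$.

### A. Finite Families

Once the period is long enough, sharing a controller places no restriction on the monodromies.

**Theorem 1.** *Let $T\ge4\nu-3$.*

1. *Suppose the plants are minimal and have distinct transfer functions. For any resetting controllers $\mathcal C_1,\dots,\mathcal C_N$ of period $T$, there is one resetting controller $\mathcal C$ of period $T$ with*
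$$M(\mathcal P_i,\mathcal C)=M(\mathcal P_i,\mathcal C_i),\qquad i=1,\dots,N.$$
*In particular, one controller is deadbeat for all the plants.*
2. *If the plants are stabilizable and detectable, one resetting controller of period $T$ stabilizes them all.*

*Proof:* See Appendix C. ∎

The design consists of choosing a generic static gain and solving linear equations.

**Remark 1.** In the shift-register realization, the cloud only copies ciphertexts and forms linear combinations with plaintext weights, which Paillier's scheme supports. Since $M$ is polynomial in $K$, sufficiently fine fixed-point rounding of the gains preserves stability.

### B. The Shortest Reset Period

The construction behind Theorem 1 uses only the later half of the $K_j$, on which the monodromies depend linearly. Using the earlier half as well roughly halves the period.

**Theorem 2.** *Suppose the plants are minimal and SISO, and the numbers $g_i=C_iB_i$ are distinct. One controller is deadbeat for all of them in each of the following cases:*

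1. *$N\le2$ and $T=2\nu-1$;*
2. *all orders are at most $n$, and $T=2nN-1$;*
3. *all orders are at most $n$, and $T=(2n-1)(N+1)$.*

*Proof:* See Appendix D. ∎

The proof perturbs a regular solution at infinite gain, an idea familiar from static pole placement [17], [18]. The resulting gains can be large. For comparison, running $N$ separate deadbeat controllers in turn, each for the $2n-1$ steps of Lemma 2, takes $(2n-1)N$ steps. By case 3, constant matrices cost at most one extra turn.

Lower bounds come from a symmetry that the reset cannot break. Call a minimal SISO plant *symmetric* if $A=A^\top$ and $C=B^\top$. These plants realize the transfer functions with $n$ distinct real poles and positive residues, which form an open set. By (1) and (2), their monodromy is symmetric under every resetting controller.

**Theorem 3.**

1. *No resetting controller with $T\le2n-2$ stabilizes a symmetric plant of order $n$ with $A\succ I$.*
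2. *For all $n_1,n_2\ge1$, there is a nonempty open set of pairs of minimal SISO plants of orders $n_1,n_2$, with $g_1\ne g_2$, such that no resetting controller with $T\le2(n_1+n_2)-2$ stabilizes both members of a pair.*

*Proof:* See Appendix E. ∎

Thus the worst-case shortest period for one minimal plant of order $n$ is exactly $2n-1$. This is nearly twice what a count of $T$ gains against $n$ eigenvalues suggests. For two minimal SISO plants with $g_1\ne g_2$, it is exactly $2(n_1+n_2)-1$. Over all the families in Theorem 1 with total order $\nu$, it lies between $2\nu-1$ and $4\nu-3$.

For deadbeat control, case 2 of Theorem 2 is within a factor of two of the worst case for every $n$ and $N$.

**Proposition 1.** *Let $(A,B,C)$ be a SISO plant of order $n$ with $\det A\ne0$. A controller that is deadbeat for $(A,bB,C)$ at $N$ distinct values of $b$ has $T\ge nN$.*

*Proof:* See Appendix F. ∎

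### C. Uncertain Gains

Resets also help with continuous families. Let $\rho$ be the spectral radius of $A$.

**Theorem 4.** *Let $(A,B,C)$ be a minimal SISO plant of order $n$ with $\rho>1$, and let $m=2n-1$. One resetting controller stabilizes $(A,bB,C)$*

1. *for all $b\in[1,\beta]$, if $1<\beta<\left(\dfrac{\rho^m+1}{\rho^m-1}\right)^2$;*
2. *for all $b$ with $1\le|b|\le\beta$, if $1<\beta<\dfrac{\rho^{2m}+1}{\rho^{2m}-1}$.*

*Proof:* See Appendix G. ∎

Neither bound involves the zeros. In contrast, the best LTI gain margin tends to one as an unstable zero approaches an unstable pole [19]. For a sampled continuous-time plant, both bounds tend to infinity as the sampling interval shrinks.

## IV. Case Study of a Chemical Batch Reactor

We take the reactor model exactly as printed in [1]:
$$
A=\begin{bmatrix}1.18&0&0.51&-0.40\\-0.05&0.66&-0.01&0.06\\0.08&0.34&0.56&0.38\\0&0.34&0.09&0.85\end{bmatrix},\quad
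B=\begin{bmatrix}0\\0.47\\0.21\\0.21\end{bmatrix},\quad
C=\begin{bmatrix}1&0&1&-1\\0&1&0&0\end{bmatrix}.
$$
The designs in [1] have order four and periods $25$ and $8$. Lemma 2 gives a deadbeat controller with $T=7$.

A direct search does better. For $T=2$, the monodromy is $M=(A+BK_0C)^2+BK_1C$. Choose the first-order integer controller
$$A_c=0,\qquad B_c=\begin{bmatrix}1&0\end{bmatrix},\qquad C_c=40,\qquad D_c=\begin{bmatrix}-20&-2\end{bmatrix}.$$
To four decimals,
$$\det(sI-M)=s^4-1.7249s^3+0.8766s^2-0.0252s-0.0158.$$
The roots are approximately $-0.110$, $0.187$, and $0.824\pm0.303\mathrm i$, so the loop is stable. Since [1] reports that no static gain stabilizes the reactor, this period is the shortest possible.

Without resets, the same controller gives a monic closed-loop polynomial whose value at $z=1$ is approximately $-0.32$. That loop is unstable, so the conditions of [1] cannot certify this design.

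## V. Conclusions and Future Work

A periodic reset is enough time variation to stabilize any finite family of stabilizable and detectable plants, with a period linear in the total order. The worst-case period was found exactly for one minimal plant, and for two minimal SISO plants with distinct first Markov parameters. For three or more plants, the exact period remains open, as does the gap between $2\nu-1$ and $4\nu-3$. The bounds in Theorem 4 are not claimed to be optimal. Gain size and noise amplification were not studied.

## Appendix A: Proof of Lemma 1

Collect the signals of the first period into power series. Modulo $w^T$, we have $u=Ky$ and $y=C(I-wA)^{-1}x[0]+Gu$. Hence $u=QC(I-wA)^{-1}x[0]$. Substitution into $x[T]=A^Tx[0]+\sum_{k<T}A^{T-1-k}Bu[k]$ gives
$$M=A^T+\sum_{j<T}\ \sum_{s+l=T-1-j}A^sBQ_jCA^l.$$
The inner sum equals $\Lambda(Q_jz^{T-j})$, which proves (2). Since $G(0)=0$, the map $K\mapsto Q$ is a bijection modulo $w^T$, with inverse $K=(I+QG)^{-1}Q$.

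## Appendix B: Proof of Lemma 2

*Part 1.* For constant $R$, the expression in (1) is $O(z^{-2})$. For a multiple of $a^2$, it is a polynomial.

*Part 2.* Minimality gives real polynomial matrices with
$$(zI-A)X+BY=I,\qquad \tilde X(zI-A)+\tilde YC=I.$$
For $R=z^TY(zI-A)\tilde Y$, the expression in (1) is
$$z^T\big((zI-A)^{-1}-X\big)(zI-A)\big((zI-A)^{-1}-\tilde X\big).$$
This differs from $z^T(zI-A)^{-1}$ by a polynomial, so $\Lambda(R)=A^T$. Reduce $R$ modulo $a^2$ and drop the constant term to obtain $R^\circ$. If $T\ge2n-1$, Lemma 1 realizes $-R^\circ$, which gives $M=0$.

*Part 3.* By part 1, $\Lambda(R)$ depends only on $r(R)$. Suppose $\deg R\le m$ and $\Lambda(R)=0$. By minimality, the entries of $(zI-A)^{-1}B$ span the functions $f/a$ with $\deg f<n$. So do the entries of $C(zI-A)^{-1}$. Therefore $[z^{-1}]\,z^kR/a^2=0$ for $0\le k\le2n-2$. Thus $R/a^2=O(z^{-2n})$, and $R$ is constant.

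## Appendix C: Proof of Theorem 1

*Separating the poles.* Assume the hypotheses of part 1. Let $H_i=C_i(zI-A_i)^{-1}B_i$, let $X$ be a matrix of indeterminates, and put
$$\phi_i(z,X)=\det(zI-A_i-B_iXC_i)=a_i(z)\det(I-XH_i(z)).$$
We claim that, for $i\ne j$, the resultant of $\phi_i$ and $\phi_j$ with respect to $z$ is a nonzero polynomial in $X$.

Otherwise, they share a factor $\psi\in\mathbb R[z,X]$ of positive degree in $z$. A minimal plant has no eigenvalue that stays fixed under all static output feedback [20], so $\psi$ depends on $X$.

Over the field $\mathbb R(z)$, the polynomial $\det(I-XH_i)$ is irreducible in $X$. Indeed, bring $H_i$ to the form $\operatorname{diag}(I,0)$ by invertible row and column operations. An invertible affine change of variables then turns the polynomial into the determinant of a square matrix of indeterminates.

Consequently, $\det(I-XH_i)$ and $\det(I-XH_j)$ are both scalar multiples of $\psi$ over $\mathbb R(z)$. Both have constant term one, so they are equal. Comparing linear terms gives $H_i=H_j$, a contradiction.

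Choose a real $X$ at which all these resultants are nonzero. Replace each $A_i$ by $A_i+B_iXC_i$ and each $D_c$ by $D_c-X$. This changes no closed loop, so we may assume that the $a_i$ are pairwise coprime.

*Interpolation.* By Lemma 1, $M(\mathcal P_i,\mathcal C_i)=A_i^T+\Lambda_i(R^{(i)})$ for some $R^{(i)}$. The Chinese remainder theorem, applied entrywise, gives $R=\sum_{d=0}^{2\nu-1}R_dz^d$ with $R\equiv R^{(i)}\pmod{a_i^2}$ for every $i$. Set
$$K(w)=\sum_{d=1}^{2\nu-1}R_dw^{T-d}.$$
Then $KG_iK=O(w^{2T-4\nu+3})=O(w^T)$, so $Q\equiv K\pmod{w^T}$ for every plant. Lemmas 1 and 2 give
$$M(\mathcal P_i,\mathcal C)=A_i^T+\Lambda_i(R-R_0)=M(\mathcal P_i,\mathcal C_i).$$
Taking each $\mathcal C_i$ deadbeat, as Lemma 2 permits, completes part 1.

*Nonminimal plants.* In a Kalman decomposition, (2) is block triangular. Its eigenvalues are those of the monodromy of the minimal part, together with the $T$th powers of the uncontrollable or unobservable eigenvalues. The latter lie in the open unit disc. Applying part 1 to the distinct nonzero minimal parts proves part 2.

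## Appendix D: Proof of Theorem 2

We first record two facts that are also used in Appendix E.

**Lemma 3.** *For a SISO plant with $g=CB$, let $K(w)=w^{-1}L(\tau w)$, where $L=\sum_{k=1}^TL_kw^k$ and $\tau>0$. Let $R$ be as in Lemma 1. For $1\le d\le\min(m,T)$, the quantity $\tau^{-(T+1-d)}r_d(R)$ is a polynomial in $1/\tau$, the $L_k$, and the plant entries. At $1/\tau=0$ it equals*
$$[w^{T+1-d}]\,\frac{L}{1-gL}.$$

*Proof:* Put $\hat G=G/w$, so that $\hat G(0)=g$. Then
$$\sum_j\tau^{-(j+1)}Q_jw^{j+1}=\frac{L(w)}{1-L(w)\hat G(w/\tau)}.$$
Moreover, $r_d$ equals $Q_{T-d}$ plus a linear combination of the $Q_j$ with $j<T-m$. The coefficients come from division by the monic polynomial $a^2$. After scaling, each of these additional terms carries a positive power of $1/\tau$. ∎

**Lemma 4.** *Let $\chi$ be a real polynomial with $\chi(0)=1$ and $\deg\chi\le e$, where $1\le e\le T$. Write $1/\chi=\sum_kh_kw^k$ and $\hat\chi(z)=z^e\chi(1/z)$, and divide:*
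$$z^{T+1}=q\hat\chi+\sigma,\qquad\deg\sigma<e.$$
*Then $q(0)=h_{T+1-e}$. The vector $(h_{T+2-e},\dots,h_T)$ is a unit triangular transform of the coefficients of $z^{e-1},\dots,z$ in $\sigma$. In particular, it vanishes exactly when $\sigma$ is constant.*

*Proof:* We have $z^{T+1}/\hat\chi=\sum_kh_kz^{T+1-e-k}$. The polynomial part is $q$, and the rest is $\sigma(z)z^{-e}/\chi(1/z)$. Compare coefficients. ∎

By Lemma 2, plant $i$ has zero monodromy exactly when $r(R)+r(R^\circ)=0$ for that plant. Put $m_i=2n_i-1$, which is at most $T$ in every case. Scale these equations as in Lemma 3. At $1/\tau=0$ they become
$$[w^k]\,\frac{L}{1-g_iL}=0,\qquad T-m_i<k\le T,\quad i=1,\dots,N.\tag{3}$$
It suffices to find a real solution of (3) at which the Jacobian with respect to $L$ has full row rank. The implicit function theorem then gives an exact solution for all large $\tau$. The differential of $L/(1-g_iL)$ is $\delta L/(1-g_iL)^2$.

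In cases 2 and 3, we impose (3) with every $m_i$ replaced by $m=2n-1$. This only adds equations.

*Case 2.* Take $L=w^{2n}$, truncated at degree $T$. The indices in (3) are $k=2n(N-1)+t$ with $1\le t\le2n-1$. None is a multiple of $2n$, so (3) holds. The differentials are
$$\sum_{j=0}^{N-1}(j+1)g_i^j\,\delta L_{k-2nj}.$$
Different values of $t$ involve disjoint variables. For each $t$, the matrix is a column-scaled Vandermonde matrix in the distinct $g_i$, and is invertible.

*Case 3.* Take $L=f(w^m)$ with $f(s)=s+f_2s^2+\dots+f_{N+1}s^{N+1}$. The only multiple of $m$ among the indices in (3) is $T$. The corresponding coefficient is
$$\sum_{j=0}^Ng^j\,[s^{N+1}]f^{j+1},$$
a monic polynomial in $g$ of degree $N$. For $j<N$, its coefficient of $g^j$ is $(j+1)f_{N+1-j}$ plus a polynomial in $f_2,\dots,f_{N-j}$. We can therefore choose $f_2,\dots,f_{N+1}$ successively so that it equals $\prod_i(g-g_i)$. Then (3) holds.

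The differentials are $\sum_{j=0}^Np_j(g_i)\,\delta L_{k-mj}$, where $p_j(g)=[s^j](1-gf)^{-2}$ has degree exactly $j$. Different indices $k$ again involve disjoint variables. Each block $(p_j(g_i))_{i,j}$ has rank $N$.

*Case 1.* Lemma 2 covers $N=1$. For $N=2$, use the invertible change of variables
$$\chi=1-(g_2-g_1)\frac{L}{1-g_1L}\pmod{w^{T+1}}.$$
The equations for the first plant say that $\deg\chi\le T-m_1=2n_2=:e$. Since
$$\frac{L}{1-g_2L}\equiv\frac{1/\chi-1}{g_2-g_1}\pmod{w^{T+1}},$$
the equations for the second plant say that $h_{T+2-e}=\dots=h_T=0$.

The polynomial $z^{T+1}+1=z^{2\nu}+1$ is a product of real quadratics. Let $\hat\chi$ be a monic real divisor of degree $e$. Then $\sigma=-1$, so Lemma 4 gives a solution.

It remains to check the rank. Consider a variation that preserves both sets of equations to first order. It has $\deg\delta\hat\chi<e$ and, by Lemma 4, constant $\delta\sigma$. Differentiating the division identity gives
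$$q\,\delta\hat\chi\equiv-\delta\sigma\pmod{\hat\chi}.$$
Since $z^{2\nu}+1$ has simple roots, $q$ and $\hat\chi$ are coprime. Thus the number $\delta\sigma$ determines $\delta\hat\chi$, and the kernel has dimension at most one. There are $T$ variables and $m_1+m_2=T-1$ equations, so the Jacobian has full row rank.

## Appendix E: Proof of Theorem 3

For a symmetric plant, controllability gives a vector $v$ with $v^\top(zI-A)^{-1}B=1/a(z)$. Hence
$$v^\top\Lambda(R)v=[z^{-1}]\,R/a^2=r_m(R).\tag{4}$$

*Part 1.* If $T<m$, then $r_m(R)=0$. So $v^\top Mv=v^\top A^Tv>v^\top v$, and the symmetric matrix $M$ has an eigenvalue greater than one.

*Part 2.* For $i=1,2$, let $(A_i,B_i,B_i^\top)$ be a symmetric plant with diagonal $A_i$, and require $A_2\succ I$. Let its distinct poles and positive residues range over a small compact box with nonempty interior. Consider the pairs
$$(A_1,B_1,B_1^\top),\qquad(A_2,-\varepsilon B_2,B_2^\top).$$
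We show that, uniformly over the boxes, no period $T\le m_1+m_2=2\nu-2$ works for small $\varepsilon>0$. The resulting pairs of transfer functions contain an open set and satisfy $g_1>0>g_2$, so this proves the claim.

Suppose otherwise. Then there is a sequence of stabilized pairs with $\varepsilon\to0$, convergent $(A_i,B_i)$, and a common period $T\le m_1+m_2$. Both monodromies are symmetric and Schur, so their norms are less than one.

Let $r$ and $r'$ be the vectors $r(R)$ for the two loops, and let $\Lambda_2$ be the map (1) for $(A_2,B_2,B_2^\top)$. The second monodromy is $M_2=A_2^T-\varepsilon\Lambda_2(R)$. By Lemma 2 and compactness, $r$ and $\varepsilon r'$ are bounded. By (4),
$$\varepsilon r'_{m_2}=v^\top(A_2^T-M_2)v\ge c$$
for a constant $c>0$. Therefore $T\ge m_2$, and
$$r'_{m_2}\to+\infty,\qquad r'_d=O(r'_{m_2})\quad(1\le d\le m_2).\tag{5}$$

In particular, $\tau=\max_j|K_j|^{1/(j+1)}\to\infty$. Write $K=w^{-1}L(\tau w)$, so that $\max_k|L_k|=1$. Along a subsequence, $L\to L^*\ne0$. Let $g>0$ be the limit of $B_1^\top B_1$.

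Apply Lemma 3 to the first plant. Since $r$ is bounded, the truncation $U$ of $L^*/(1-gL^*)$ at degree $T$ has $U_k=0$ for $k>T-m_1$. As $U\ne0$ and $U(0)=0$, the polynomial $\chi=1+gU$ has degree $e$ with
$$1\le e\le T-m_1\le m_2.$$
Also, $1/\chi\equiv1-gL^*\pmod{w^{T+1}}$.

Now apply Lemma 3 to the second plant, whose first Markov parameter tends to zero:
$$\tau^{-(T+1-d)}r'_d\to L^*_{T+1-d},\qquad1\le d\le m_2.$$
For $d=m_2$, the limit is nonnegative, and $r'_{m_2}=O(\tau^{T+1-m_2})$. By (5), the limits for $d<m_2$ are then zero. The coefficients of $1/\chi$ thus satisfy
$$h_{T+1-m_2}\le0,\qquad h_{T+2-m_2}=\dots=h_T=0.\tag{6}$$

If $e<m_2$, then (6) contains $e$ consecutive zeros. The recurrence $\sum_{j=0}^e\chi_jh_{k-j}=0$, valid for $k\ge1$, has $\chi_e\ne0$. Running it backwards gives $h_0=0$, which is false.

Hence $e=m_2$ and $T=m_1+m_2$, so both $e$ and $T+1$ are odd. By (6) and Lemma 4,
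$$z^{T+1}-\sigma=q\hat\chi$$
with $\sigma$ constant. We have $\sigma\ne0$, since $\hat\chi(0)\ne0$ prevents $\hat\chi$ from dividing $z^{T+1}$. The left side therefore has exactly one real root, and this root is simple. It belongs to $\hat\chi$, whose degree is odd. So the monic polynomial $q$ has no real root, and
$$h_{T+1-m_2}=q(0)>0.$$
This contradicts (6).

## Appendix F: Proof of Proposition 1

Stack the signals over one period:
$$\mathbf u=\mathbf K\mathbf y,\qquad\mathbf y=\mathbf Ox[0]+b\mathbf G\mathbf u,\qquad x[T]=A^Tx[0]+b\mathbf R\mathbf u.$$
The $T\times T$ matrix $\mathbf{GK}$ is strictly lower triangular, so $\det(I-b\mathbf{GK})=1$. A Schur complement gives
$$\det M(b)=\det\begin{bmatrix}A^T&-b\mathbf{RK}\\\mathbf O&I-b\mathbf{GK}\end{bmatrix}.$$
Only $T$ columns depend on $b$, and they do so affinely. Thus $\det M(b)$ has degree at most $T$, and it is nonzero at $b=0$. Each zero of the polynomial matrix $M(b)$ is a root of its determinant of multiplicity at least $n$. Hence $T\ge nN$.

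## Appendix G: Proof of Theorem 4

Write $G=w^\kappa\tilde G$ with $\tilde G(0)\ne0$ and $1\le\kappa\le n$. For odd $J$, take
$$T=(J+1)m-\kappa,\qquad K=w^{m-\kappa}f(w),\qquad f=\sum_{t=0}^{Jm-1}f_tw^t.$$
For the plant $(A,bB,C)$,
$$bQ=\sum_{k\ge1}b^kw^{km-\kappa}f^k\tilde G^{k-1}.$$
The terms with $k>J$ vanish modulo $w^T$. With $\Lambda$ taken for the plant with $b=1$, Lemma 1 gives
$$M(b)=A^T+\sum_{k=1}^Jb^k\Lambda(R^{[k]}),\qquad R^{[k]}=\sum_{t<(J+1-k)m}c_{k,t}\,z^{(J+1-k)m-t},$$
where $c_{k,t}=[w^t]f^k\tilde G^{k-1}$.

The coordinate $r_d(R^{[k]})$ equals $c_{k,t}$ at $t=(J+1-k)m-d$, plus a linear combination of the $c_{k,t'}$ with $t'<t$. As $(k,d)$ ranges over $\{1,\dots,J\}\times\{1,\dots,m\}$, this index $t$ takes each of the values $0,\dots,Jm-1$ once.

At $t=0$, the coordinate is $f_0^J\tilde G(0)^{J-1}$, which takes any nonzero real value because $J$ is odd. For $t\ge1$, it is $kf_0^{k-1}\tilde G(0)^{k-1}f_t$ plus a function of $f_0,\dots,f_{t-1}$. Choosing the $f_t$ successively, we can therefore assign all the vectors $r(R^{[k]})$, subject only to $r_m(R^{[J]})\ne0$.

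By Lemma 2, $A^T$ lies in the range of $\Lambda$. So, for any real polynomial $\pi$ with $\deg\pi\le J$ and $\pi(0)=1$, the coefficients of $M(b)$ can be made arbitrarily close to those of $\pi(b)A^T$. By continuity of the spectral radius, a compact set $E$ of gains is stabilized whenever
$$\rho^T\max_{b\in E}|\pi(b)|<1.\tag{7}$$

For $E=[1,\beta]$, let $\pi$ be the Chebyshev polynomial of degree $J$ for this interval, normalized by $\pi(0)=1$. Then
$$\max_E|\pi|\le2\theta^{-J},\qquad\theta=\frac{\sqrt\beta+1}{\sqrt\beta-1}.$$
Thus (7) holds for large odd $J$ if $\theta>\rho^m$, which is the first condition of the theorem.

For $E=\{b:1\le|b|\le\beta\}$, use the normalized Chebyshev polynomial of degree $(J-1)/2$ for $[1,\beta^2]$, evaluated at $b^2$. Then (7) holds for large odd $J$ if $(\beta+1)/(\beta-1)>\rho^{2m}$, which is the second condition.
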